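\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\nsq}{n_{\mathrm{sq}}}
\newcommand{\ncl}{n_{\mathrm{cl}}}
\newcommand{\ndict}{n_{\mathrm{dict}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\clip}{clip}

\title{Calibrated Least Squares Revisited:\\
Sharp Exponents for Learning with an Unknown Multi-class Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the cost of learning a $k$-class generalized linear
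model whose link is an unknown $L$-Lipschitz gradient of a convex
function. Let $\epsilon$ be the target squared Euclidean error on the
class probabilities. Put $\tau=(\kappa-1)^2/(16\kappa\epsilon)$ if the
link has condition number $\kappa\ge2$, and $\tau=4B^2/(27\epsilon^2)$
if instead the scores have root mean square Euclidean norm at most
$B/L$, with $B\ge1$. When $\epsilon\to0$, $k/\tau\to\infty$ and the
data dimension lies between $k$ and $k^{O(1)}$, we show that the
distribution-free sample complexity is
\[
(k/\tau)^{(1+o(1))\,\tau}.
\]
The same expression gives the sample complexity of excess
classification error $\sqrt\epsilon$. It is also the size of the
smallest dictionary with which the calibrated least squares algorithm
of Agarwal et al.\ reaches training error $\epsilon$ on all noiseless
data from the model. The sample lower bounds hold even with known
weights and noiseless labels. They are matched, with unknown weights
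and noisy labels, by iterated least squares running in time polynomial
in the sample size.
\end{abstract}

\section{Introduction}

We ask how much it costs not to know the link function in multi-class
prediction. In a generalized linear model (GLM) with $k$ classes, the
vector of class probabilities is $g(W^*x)$, where $g$ is the gradient
of a convex function. With two classes, an unknown Lipschitz link can
be learned together with the weights in polynomial
time~\citep{KS09,KKKS11}. \citet{AKKSV14} carried this over to many
classes with \emph{calibrated least squares}, which alternates a
regression on $x$ with a regression on a dictionary $G$ of functions
of the current prediction. For a well-conditioned link and noiseless
labels, they prove that the training error tends to zero, provided
that $g^{-1}$ lies in the span of $G$.

That proviso requires substantial knowledge of the link. Its stated
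motivation is that convex functions of $k$ variables have exponential
metric entropy~\citep{Bro76}, which suggests that exponentially many
examples are needed without it. The error incurred when the dictionary
misses the link was left aside. However, the entropy heuristic ignores
the fact that the gradients being estimated are probability vectors.
Two questions therefore remain. How large must a dictionary be in
order to serve every link? And can a different algorithm do better?

\medskip\noindent{\bf Our Contributions: }
We answer both questions, including the leading constant in the
exponent, for two model classes. In the first, the link has condition
number $\kappa$, as in \citet{AKKSV14}. In the second, the link is
only $L$-Lipschitz, and the scores $W^*x$ have root mean square
Euclidean norm at most $B/L$, with $B\ge1$.

First, we construct links that hide a lookup table. For each fixed $t$
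the table has order $k^{t+1}$ independent entries, which no learner
can predict without seeing them. The same construction gives, for
every dictionary that is too small, a data set on which calibrated
least squares makes no progress after its first round
(Theorem~\ref{thm:lower}).

Second, we give explicit dictionaries that match this construction.
They are built from sketches that retain about $t$ coordinates of the
prediction, and they do not depend on the link or the data. The
original algorithm succeeds with them on noiseless data, and a variant
with fresh batches handles noisy labels (Theorem~\ref{thm:upper}).
The analysis never approximates $g^{-1}$. It compares two examples
that have the same sketch, and this comparison loses no constant
factor.

Together, these results show that the sample complexity and the
smallest dictionary size are both $(k/\tau)^{(1+o(1))\tau}$, where
\begin{equation}\label{eq:tau}
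\tau=\frac{(\kappa-1)^2}{16\,\kappa\,\epsilon}
\qquad\text{or}\qquad
\tau=\frac{4}{27}\Bigl(\frac{B}{\epsilon}\Bigr)^2
\end{equation}
for the two classes. This holds for $\kappa\ge2$ or $B\ge1$ when the
squared error $\epsilon$ tends to zero, $k/\tau\to\infty$, and the
dimension satisfies $k\le d\le k^{O(1)}$
(Corollary~\ref{cor:sharp}). For the first class we also find ranges
of fixed $\epsilon$ in which the sample complexity is exactly
$\Theta(k^t)$, and every integer $t\ge2$ occurs for some $\kappa$
(Corollary~\ref{cor:stairs}).

\medskip\noindent{\bf Related Work: }
\citet{LWPN23} and \citet{BEW26} propose methods that learn a
multi-class link without a fixed dictionary. The strongest
distribution-free guarantees that we know of come from omniprediction.
\citet{HTY26} compete with all multi-class GLM losses using roughly
$\epsilon^{-(k+1)}$ examples. \citet{ROK26} reduce the exponent to
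$\max\{k-1,k/2+1\}$ for fixed $k$, and show that this exponent is
optimal for the family of all Lipschitz losses. \citet{HV25} prove an
exponential lower bound for achieving calibration together with
multiaccuracy. These omniprediction bounds are agnostic and
exponential in $k$. We assume a well-specified model with Euclidean
regularity and determine the dependence on $k$. Our lower bound, like
those of \citet{ROK26}, forces memorization. Here the memorized labels
must fit inside a single smooth link, and the exponent is set by how
many of them fit.

That calibration together with orthogonality to linear functions
suffices for unknown links is due, in the binary case, to
\citet{GHKRW23} and \citet{GGKS23}. Calibration against test families
of size polynomial in $k$ was developed by \citet{GKSZ22} and
\citet{GHR24}. Moreover, Maurey's argument~\citep{Pis81} gives
Euclidean nets of the simplex of polynomial size at each fixed scale.
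Some polynomial upper bound at fixed accuracy is therefore to be
expected. What we add is the lower bound and an algorithm that meets
its exponent. Sharp exponents have recently been found for
high-dimensional online calibration~\citep{Tang26}, a different
problem which has no features.

We use four standard tools: smooth convex interpolation by
conjugacy~\citep{THG17}, a tail bound for sparse
approximation~\citep[Chapter~2]{FR13}, threshold
sampling~\citep{DLT05}, and the regression estimator of \citet{FW02}.
We prove the facts that we need about each.

\section{Setting and Algorithms}

We first fix the models and state the lower bound. We then build the
dictionaries that attain it.

\subsection{Multi-class GLMs and Their Costs}

Write $|\cdot|$ for the Euclidean norm, $\Delta$ for the probability
simplex in $\R^k$, and $\clip$ for Euclidean projection onto $\Delta$.
For random vectors, $\ip{v}{w}=\E[v\cdot w]$ and
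$\norm{v}^2=\ip{v}{v}$. An example $(x,y)\in\R^d\times\Delta$
satisfies
\[
\E[y\mid x]=p(x)=g(u(x)),\qquad u(x)=W^*x,\qquad g=\nabla\Phi,
\]
where $\Phi:\R^k\to\R$ is convex and $g$ is $L$-Lipschitz. This covers
both one-hot labels and noiseless labels $y=p(x)$. The link need take
values in $\Delta$ only on the data.

\begin{definition}[Model classes]
For $\kappa>1$, the \emph{conditioned class} consists of all such
distributions in which $g$ is $\mu$-strongly monotone with
$L/\mu=\kappa$, that is, $(g(v)-g(w))\cdot(v-w)\ge\mu|v-w|^2$ for all
$v,w$. For $B\ge1$, the \emph{bounded class} consists of all such
distributions with $L\norm{u}\le B$. For the bounded class we set
$\mu=0$.
\end{definition}

No other assumption is made on $x$ or $W^*$. For a predictor
$z:\R^d\to\Delta$, let $\hat a(x)$ be the first index of a largest
coordinate of $z(x)$, and define
\[
\err(z)=\norm{p-z}^2,\qquad
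\reg(z)=\E\bigl[\max_a p_a(x)-p_{\hat a(x)}(x)\bigr].
\]
The second quantity is the excess misclassification rate. Let
$\nsq(\epsilon)$ be the least number of i.i.d.\ examples with which
some learner achieves $\E\err\le\epsilon$ throughout the class. Define
$\ncl(\epsilon)$ in the same way for $\reg$.

\begin{algorithm}[t]
\caption{Calibrated Least Squares \citep[Algorithm~2]{AKKSV14}}
\label{alg:cls}
\begin{algorithmic}
\STATE {\bf Input:} data $\{(x_i,y_i)\}$, dictionary $G$. Set
$\hat y^{(0)}_i=0$.
\FOR{$j=1,2,\dots$}
\STATE Regress $y-\hat y^{(j-1)}$ on $x$. Add the fitted values to
$\hat y^{(j-1)}$ to obtain $\tilde y^{(j)}$.
\STATE Regress $y$ on $G(\tilde y^{(j)})$. Call the fitted values
$\bar y^{(j)}$, and set $\hat y^{(j)}=\clip(\bar y^{(j)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{dictionary} $G$ is a list of $|G|$ real functions on $\R^k$
that includes the $k$ coordinates. A finite data set belongs to a
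class if its empirical distribution does. The mean squared training
error of Algorithm~\ref{alg:cls} never increases, so it has a limit.
Let $\ndict(\epsilon)$ be the least size of a dictionary for which
this limit is at most $\epsilon$ on every noiseless data set in the
class.

All of our bounds are expressed through the following quantities.
\begin{equation}\label{eq:alpha}
\begin{aligned}
&\text{Conditioned class:}
&\alpha_t&=\frac{(\kappa-1)^2}{16\,\kappa\,t},
& M&=\kappa+5.\\
&\text{Bounded class:}
&\alpha_t&=\frac{2B}{\sqrt{27\,t}},
& M&=B+4.
\end{aligned}
\end{equation}
In both cases, the number $\tau$ in \eqref{eq:tau} solves
$\alpha_\tau=\epsilon$.

\subsection{Links That Hide a Lookup Table}

\begin{theorem}\label{thm:lower}
Let $t\ge1$ be an integer, let $d\ge k\ge128(t+1)$, and put
\[
\theta_t=\frac{\sqrt{\alpha_t}}{1+\sqrt{\alpha_t}},\qquad
N=\Bigl(\frac{k}{128(t+1)}\Bigr)^{t+1}.
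\]
The following hold in either class.
\begin{enumerate}
\item[(a)] For every dictionary $G$ there is a noiseless data set on
which, after every round, Algorithm~\ref{alg:cls} has training error
at least
\[
\theta_t^2\Bigl(1-\frac3k\Bigr)\Bigl(1-\frac{k|G|}{N}\Bigr).
\]
\item[(b)] For every learner that uses $n\le N$ examples, the worst
cases over the class satisfy
\[
\sup\E\err\ge\theta_t^2\Bigl(1-\frac3k\Bigr)\Bigl(1-\frac nN\Bigr),
\qquad
\sup\E\reg\ge\Bigl(\theta_t-\frac1{2t}\Bigr)\Bigl(1-\frac nN\Bigr).
\]
This holds for one-hot labels and for noiseless labels, even if $W^*$
and the law of $x$ are known.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It splits the classes into two halves.
Each input is the uniform distribution on $s$ classes from the first
half, and two inputs share at most $t$ classes. The link reproduces
the input with weight $1-\theta_t$, which leaves slack in the
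convexity constraints between any two inputs. That slack lets us put
the remaining weight $\theta_t$ on an arbitrary class from the second
half, separately for each input. We take $s=2t$ for the conditioned
class and $s=3t$ for the bounded class.

\subsection{Calibrating on a Sketch}

We now turn to upper bounds.

\begin{definition}[Sketch]
A \emph{sketch} is a possibly randomized map $C$ from $\Delta$ to a
finite set. Its calibration functions are $G_c(z)=\Pr[C(z)=c]$, one
for each value $c$.
\end{definition}

Given a predictor $z$, write $C$ for $C(z(x))$, drawn with independent
randomness. Let $\eta=z-\E[z\mid C]$ be the part of the prediction
that the sketch misses, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{(\kappa-1)^2}{4\kappa}\,\norm{\eta}^2
\quad\text{(conditioned class)},\qquad
\Gamma=B\,\norm{\E[\eta\mid x]}
\quad\text{(bounded class)}.
\end{equation}
The next lemma shows that a regression makes progress whenever the
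error exceeds $\Gamma$.

\begin{lemma}\label{lem:key}
Fix a distribution in either class, a sketch, and a predictor $z$. Let
$r=p-z$. There are vectors $w_c\in\R^k$ such that
$f=(L+\mu)u-2z+\sum_cG_c(z)w_c$ satisfies
\[
\norm{f}\le M\qquad\text{and}\qquad
\norm{r}^2\le\Gamma+\ip{r}{f}.
\]
\end{lemma}

\begin{proof}
For a square-integrable function $v$ of $x$, let
\[
Kv=\E\bigl[\E[v\mid C]\bigm|x\bigr]=\sum_cG_c(z)\,\E[v\mid C=c],
\qquad A=I-K,
\]
where values $c$ of probability zero are omitted. Since
$\ip{v}{Kw}=\ip{\E[v\mid C]}{\E[w\mid C]}$, both operators are
self-adjoint and lie between $0$ and $I$. If $x,x'$ are conditionally
i.i.d.\ given $C$, then
\begin{equation}\label{eq:pair}
\ip{v}{Aw}=\tfrac12\,\E\bigl[(v(x)-v(x'))\cdot(w(x)-w(x'))\bigr].
\end{equation}
We also have $Az=\E[\eta\mid x]$ and $\ip{z}{Az}=\norm{\eta}^2$.

Write $\delta p=p(x)-p(x')$ and $\delta u=u(x)-u(x')$. In the
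conditioned class $|\delta u|\le|\delta p|/\mu\le\sqrt2/\mu$ for any
two inputs, so $u$ is square integrable in both classes. An
$L$-Lipschitz, $\mu$-strongly monotone gradient satisfies
\[
(\delta p-\mu\,\delta u)\cdot(L\,\delta u-\delta p)\ge0,
\]
including when $\mu=0$ \citep[Theorems~2.1.5 and~2.1.12]{Nes04}. Take
expectations, apply \eqref{eq:pair}, and substitute $p=z+r$:
\[
0\le\ip{p-\mu u}{A(Lu-p)}
=Q+\ip{r}{A((L+\mu)u-2z)}+\ip{r}{Kr}-\norm{r}^2,
\]
where $Q=(L+\mu)\ip{z}{Au}-\mu L\ip{u}{Au}-\norm{\eta}^2$. Hence
$\norm{r}^2\le Q+\ip{r}{f}$ for
\[
f=Kr+A\bigl((L+\mu)u-2z\bigr).
\]
This function has the required form, and
$\norm{f}\le\sqrt2+2+(L+\mu)\norm{Au}$.

In the bounded class, $Q\le L\norm{u}\,\norm{Az}\le\Gamma$ and
$L\norm{Au}\le B$. In the conditioned class, put
$\sigma=\ip{u}{Au}^{1/2}$. The Cauchy--Schwarz inequality for the form
\eqref{eq:pair} gives
\[
Q\le(L+\mu)\norm{\eta}\sigma-\mu L\sigma^2-\norm{\eta}^2
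\le\Bigl(\frac{(L+\mu)^2}{4\mu L}-1\Bigr)\norm{\eta}^2=\Gamma.
\]
Finally, $\norm{Au}\le\sigma\le1/\mu$ by \eqref{eq:pair}, so
$(L+\mu)\norm{Au}\le\kappa+1$.
\end{proof}

It remains to find sketches with few values and small $\Gamma$. Fix
positive integers $t$ and $\ell$. Both of our sketches select some
coordinates of $z$, record $C_a=\lceil\ell tz_a\rceil$ for these, and
set $C_a=0$ for the others. The number $m$ below bounds how many
coordinates are recorded, and we assume that $m\le k$.

\begin{itemize}
\item \emph{Conditioned class.} Select the $t$ largest coordinates,
breaking ties by index. Put $m=t$.
\item \emph{Bounded class.} Select each coordinate $a$ independently
with probability $\min\{1,tz_a\}$. Put
\[
m=\Bigl\lceil t+\sqrt{2t\log(2\ell^2t)}+\log(2\ell^2t)\Bigr\rceil .
\]
If more than $m$ coordinates are selected, output a special symbol
$\bot$ instead.
\end{itemize}

\begin{lemma}\label{lem:sketch}
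Each sketch takes at most $S=\lfloor(8(\ell+2)k/m)^m\rfloor$ values.
For its class, it satisfies $\Gamma\le(1+6/\ell)\,\alpha_t$ for every
predictor and every law of $x$.
\end{lemma}

To see where the constants come from, suppose that $z$ is uniform on a
random set of $s\ge t$ classes, with $k$ large, and put $\zeta=t/s$.
Either sketch misses about a fraction $1-\zeta$ of the support, so
$\norm{\eta}^2\approx\zeta(1-\zeta)/t$. This is largest at $s=2t$. For
the bounded class, \eqref{eq:Gamma} averages over the sketch
\emph{before} taking the norm. Random selection then gives
$\norm{\E[\eta\mid x]}^2\approx\zeta(1-\zeta)^2/t$, which has maximum
$4/(27t)$ at $s=3t$. These are the two support sizes used in
Theorem~\ref{thm:lower}. The proof of Lemma~\ref{lem:sketch}, given in
the appendix, shows that no other law of $z$ is worse, whatever the
dependence between its coordinates.

\subsection{A Variant for Noisy Labels}

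To generalize from noisy labels, we merge the two regressions and use
a fresh batch in each round. Since the features are unrestricted, we
use the shrunken least-squares prediction of \citet{FW02}. Given pairs
$(\phi_i,v_i)_{i\le n_0}$ and a query $\phi$, it is
\begin{equation}\label{eq:fw}
F(\phi)=(1-\phi^T\Sigma^{+}\phi)\sum_{i\le n_0}
(\phi^T\Sigma^{+}\phi_i)\,v_i,
\qquad \Sigma=\phi\phi^T+\sum_{i\le n_0}\phi_i\phi_i^T,
\end{equation}
where $\Sigma^+$ is the pseudoinverse. Algorithm~\ref{alg:fresh} gives
the full procedure.

\begin{algorithm}[t]
\caption{Calibrated Least Squares with Fresh Batches}
\label{alg:fresh}
\begin{algorithmic}
\STATE {\bf Input:} a sketch with at most $S$ values, number of rounds
$T$.
\STATE Set $D=d+2k+S$, $n_0=8DT$ and $z_0\equiv\ones/k$.
\FOR{$j=0,\dots,T-1$}
\STATE Let $\phi_j(x)$ list $x$, $z_j(x)$, the one-hot vector of the
class predicted by $z_j$, and all $G_c(z_j(x))$.
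\STATE On $n_0$ fresh examples, regress $y-z_j(x)$ on $\phi_j(x)$
using \eqref{eq:fw}, obtaining $F_j$.
\STATE Set $z_{j+1}(x)=\clip\bigl(z_j(x)+F_j(\phi_j(x))\bigr)$.
\ENDFOR
\STATE {\bf Output:} $z_J$, with $J$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix either class and its sketch, with $m\le k$, and let
$\alpha=(1+6/\ell)\,\alpha_t$.
\begin{enumerate}
\item[(a)] With the dictionary
$G(v)=\bigl(v,\ \clip(v),\ (G_c(\clip(v)))_c\bigr)$, which has size at
most $2k+S$, Algorithm~\ref{alg:cls} has limiting training error at
most $\alpha$ on every noiseless data set in the class.
\item[(b)] Algorithm~\ref{alg:fresh} uses $n=8(d+2k+S)T^2$ examples,
and $n^{O(1)}$ arithmetic operations for training and for each
prediction. On every distribution in the class,
\[
\E\err(z_J)\le\alpha+M\sqrt{2/T},\qquad
\E\reg(z_J)\le\Bigl(\alpha+M\sqrt{2/T}\Bigr)^{1/2}+\sqrt{2/T}.
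\]
\end{enumerate}
\end{theorem}

Both parts follow from Lemmas~\ref{lem:key} and~\ref{lem:sketch},
because the total progress of the regressions is bounded. The details
are in the appendix. The dimension $d$ enters additively, and the
conditioning of the features plays no role.

\section{Consequences}

The lower bound $\theta_t^2=\alpha_t/(1+\sqrt{\alpha_t})^2$ and the
upper bound $\alpha_t$ agree to first order when they are small. This
gives our main result, in which $\kappa$ and $B$ may grow with $k$.

\begin{corollary}\label{cor:sharp}
Take the conditioned class with $\kappa\ge2$ or the bounded class with
$B\ge1$, and define $\tau$ by \eqref{eq:tau}. Consider a sequence of
parameters with $\epsilon\to0$, $k\to\infty$ and $k\le d\le k^{O(1)}$.
If $\tau=o(k)$, then each of
\[
\log\nsq(\epsilon),\qquad\log\ncl(\sqrt\epsilon),\qquad
\log\ndict(\epsilon)
\]
equals $(1+o(1))\,\tau\log(k/\tau)$. If $\tau=\Omega(k)$, then each is
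$\Omega(k)$.
\end{corollary}

Since $\tau\log(k/\tau)=o(k)$ when $\tau=o(k)$, this locates the onset
of the exponential cost anticipated by \citet{AKKSV14}. It begins at
$\epsilon\asymp\kappa/k$ for the conditioned class and at
$\epsilon\asymp B/\sqrt k$ for the bounded class.

For well-conditioned links, the two theorems can also meet at a fixed
accuracy.

\begin{corollary}\label{cor:stairs}
In the conditioned class, fix $\kappa>1$, an integer $t\ge2$, and
$\epsilon$ with $\alpha_t<\epsilon<\theta_{t-1}^2$. Then
$\nsq(\epsilon)=\Theta(k^t)$ as $k\to\infty$ with $k\le d\le k^t$.
This range of $\epsilon$ is nonempty whenever
$(\kappa-1)^2/(4\kappa)\le1/t$.
\end{corollary}

For example, with $\kappa=2$ and $d=k$, the squared errors $0.02$,
$0.011$ and $0.008$ require $\Theta(k^2)$, $\Theta(k^3)$ and
$\Theta(k^4)$ examples respectively.

Theorem~\ref{thm:lower} also applies to the dictionary of elementwise
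powers $(v,v^2,v^3)$ used in the experiments of \citet{AKKSV14}. It
has $3k$ functions, so part (a) with $t=2$ shows that the algorithm
can stall at error $\theta_2^2-o(1)$ as $k\to\infty$. This exceeds
$0.4$ at $\kappa=100$. As $\kappa$ grows it approaches $1$, an error
that the constant prediction $\ones/k$ already guarantees.

\section{Discussion}

The assumption that the dictionary spans the inverse link can be
dropped, and Corollary~\ref{cor:sharp} gives the price. In the regime
$\tau=o(k)$ of that corollary, no dictionary and no learning algorithm
improves on the exponent of calibrated least squares with a sketch.
Knowing the weights, removing the label noise, or allowing unlimited
computation does not change this exponent.

The Euclidean norm in the bounded class is essential. With $L=1$ and
$B=\sqrt{3t}$, the scores in our construction lie in $[0,1]^k$ and
$\alpha_t=2/3$. Taking $t=\lfloor k/512\rfloor$ shows that scores
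bounded only coordinatewise require exponentially many examples at a
constant error.

Our results have limits. At a general fixed $\epsilon$, a gap remains
between $\theta_t^2$ and $\alpha_t$, and we do not determine the exact
exponent there. We assume that the model is well specified, and the
predictor we return is not itself a GLM. Finally, the dictionaries are
designed for the worst case and are large unless $t$ is small. It
would be useful to have a version that adapts to easier data.

\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may take $d=k$, since inputs can be padded with zeros. Write
$\theta=\theta_t$, so that $\theta^2=(1-\theta)^2\alpha_t$. Fix any
$L>0$ and set
\[
\begin{aligned}
s&=2t,&\mu&=L/\kappa,&\lambda&=(1-\theta)\frac{L+\mu}{2L\mu}
&&\text{(conditioned class)},\\
s&=3t,&\mu&=0,&\lambda&=B\sqrt{s}/L
&&\text{(bounded class)}.
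\end{aligned}
\]

\emph{The inputs.} Split the classes into a first part of size
$k_1=\lceil k/2\rceil$ and a second part of size
$k_2=\lfloor k/2\rfloor$. Choose a maximal family $I_1,\dots,I_{N'}$
of $s$-subsets of the first part whose pairwise intersections have
size at most $t$. A given $s$-set meets at most
$\binom{s}{t+1}\binom{k_1-t-1}{s-t-1}$ of the $s$-sets in more than
$t$ elements. By maximality,
\[
N'\ge\frac{\binom{k_1}{s}}{\binom{s}{t+1}\binom{k_1-t-1}{s-t-1}}
=\frac{\binom{k_1}{t+1}}{\binom{s}{t+1}^2}
\ge\frac{1}{4^{s}}\Bigl(\frac{k}{2(t+1)}\Bigr)^{t+1}\ge N.
\]
Let $x_i=\ones_{I_i}/s$ and $W^*=\lambda I$, so that
$u_i=\lambda x_i$. In the bounded class, $L|u_i|=B$. Let
$b_1,\dots,b_{N'}$ be \emph{arbitrary} probability vectors supported
on the second part, and put
\[
p_i=(1-\theta)x_i+\theta b_i\in\Delta .
\]

\emph{The link.} We show that some admissible link has $g(u_i)=p_i$
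for all $i$. Let $q_i=p_i-\mu u_i$ and $v_i=(Lu_i-p_i)/(L-\mu)$. The
two parts are orthogonal, so
\[
(L-\mu)\,v_i\cdot(q_i-q_j)
=P\,x_i\cdot(x_i-x_j)-\theta^2\,b_i\cdot(b_i-b_j),
\]
where $P=(L\lambda-1+\theta)(1-\theta-\mu\lambda)$. For $i\ne j$ we
have $x_i\cdot(x_i-x_j)\ge(s-t)/s^2$ and $b_i\cdot(b_i-b_j)\le1$. We
claim that
\begin{equation}\label{eq:slack}
P\,\frac{s-t}{s^2}\ge(1-\theta)^2\alpha_t=\theta^2 .
\end{equation}
In the conditioned class, $P=(1-\theta)^2(\kappa-1)^2/(4\kappa)$ and
$(s-t)/s^2=1/(4t)$, so \eqref{eq:slack} is an equality. In the bounded
class, $(L\lambda)^2\alpha_t=2B^3\sqrt{t/3}\ge1$, which means that
$\theta L\lambda\ge1-\theta$. Hence $P\ge(1-\theta)^2L\lambda$. Also
$L\lambda(s-t)/s^2=B\sqrt{3t}\cdot2/(9t)=\alpha_t$, so
\eqref{eq:slack} holds again. It follows that
\begin{equation}\label{eq:interp}
v_i\cdot(q_j-q_i)\le0\qquad\text{for all }i,j.
\end{equation}

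We now interpolate by conjugacy, as in \citet{THG17}. Define
\[
\Psi(q)=\frac{|q|^2}{2(L-\mu)}+\max_i\,v_i\cdot(q-q_i)
\]
on the convex hull of the $q_i$, and $\Psi=+\infty$ elsewhere. By
\eqref{eq:interp}, the maximum at $q=q_j$ is attained by $i=j$.
Therefore $u_j=q_j/(L-\mu)+v_j$ is a subgradient of $\Psi$ at $q_j$.
The function $\Psi$ is closed and $1/(L-\mu)$-strongly convex. Its
conjugate $\Psi^*$ thus has an $(L-\mu)$-Lipschitz gradient on $\R^k$,
and $\nabla\Psi^*(u_j)=q_j$. Take $\Phi=\Psi^*+\frac\mu2|\cdot|^2$.
Then $g=\nabla\Phi$ is $L$-Lipschitz and $\mu$-strongly monotone, and
$g(u_j)=p_j$. So for every choice of the $b_i$, the uniform
distribution on the $x_i$ with conditional means $p_i$ is in the
class.

\emph{Part (a).} Let $w$ be uniform on the second part, and put
$z_i=(1-\theta)x_i+\theta w$. Since $\ones\cdot x_i=1$ and $\theta<1$,
each of $x_i$ and $z_i$ is a fixed linear function of the other.
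Consider the polytope of all choices $(b_i)$ with
\begin{equation}\label{eq:stall}
\sum_i(b_i-w)\,G(z_i)^T=0 .
\end{equation}
It contains $b_i\equiv w$. It is defined by nonnegativity together
with $N'+k_2|G|$ equations, so it has a vertex with at most that many
nonzero entries. Each $b_i$ has at least one nonzero entry. Hence at
this vertex all but at most $k_2|G|$ of the $b_i$ are one-hot.

Take $y_i=p_i$ for this vertex. By \eqref{eq:stall}, the residuals
$y_i-z_i=\theta(b_i-w)$ are orthogonal to the features $G(z_i)$. These
include the coordinates of $z_i$, so the residuals are also orthogonal
to the features $x_i$. Thus the first regression returns
$\tilde y^{(1)}=z$, the second returns $\bar y^{(1)}=z$, and clipping
has no effect. For the same reasons, every later round returns $z$.
Each one-hot $b_i$ contributes $|y_i-z_i|^2=\theta^2(1-1/k_2)$. The
bound follows from $k/3\le k_2\le k$ and $N'\ge N$.

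\emph{Part (b).} Draw the $b_i$ independently and uniformly from the
one-hot vectors of the second part. A test input is absent from the
sample with probability $(1-1/N')^n\ge1-n/N$. Condition on the test
input being such an $x_i$. For either kind of label, $b_i$ is then
independent of everything the learner has seen. The expected squared
error is therefore at least the variance $\theta^2(1-1/k_2)$ of $p_i$.
The best class has probability at least $\theta$, while the predicted
class has expected probability at most $\max\{1/s,1/k_2\}\le1/(2t)$.
Both losses are nonnegative on the remaining event. So both bounds
hold on average over the $b_i$, and hence in the worst case.
\end{proof}

In the bounded class, the link above maps all of $\R^k$ into $\Delta$,
because $\nabla\Psi^*$ takes values in the convex hull of the $p_i$.
In the conditioned class, the same data also satisfy the normalization
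$g(0)=\ones/k$ assumed by \citet{AKKSV14}. Indeed $g$ is then a
bijection, and with $u_0=g^{-1}(\ones/k)$ we may replace $g$ by
$g(\cdot+u_0)$ and $W^*$ by $W^*-u_0\ones^T$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:sketch}]
A value other than $\bot$ is a nonnegative integer vector with at most
$m$ nonzero entries, whose sum is at most $\ell t+m\le(\ell+1)m$. The
number of values is therefore at most
\[
1+\binom km\binom{(\ell+2)m}{m}
\le1+\Bigl(\frac{e^2(\ell+2)k}{m}\Bigr)^m
\le\Bigl(\frac{8(\ell+2)k}{m}\Bigr)^m .
\]

\emph{Conditioned class.} Let $\omega$ be the $t$-th largest
coordinate of $z$. The unselected coordinates are at most $\omega$ and
sum to at most $1-t\omega$. Their squares thus sum to at most
$\omega(1-t\omega)\le1/(4t)$. Since conditional expectation minimizes
squared error,
\[
\norm{\eta}^2\le\E\Bigl|z-\frac{C}{\ell t}\Bigr|^2
\le\frac1{4t}+\frac{t}{(\ell t)^2}.
\]
Hence $\Gamma\le(1+4/\ell^2)\alpha_t$.

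\emph{Bounded class.} Let $C^\circ$ be the recorded vector before any
replacement by $\bot$, and let $\eta^\circ=z-\E[z\mid C^\circ]$. Given
$x$, the number of selected coordinates is a sum of independent
Bernoulli variables with mean and variance at most $t$. By Bernstein's
inequality, it exceeds $t+\nu$ with probability at most
$\exp(-\nu^2/(2t+2\nu/3))$. Our choice of $m$ then gives
$\Pr[C=\bot]\le1/(2\ell^2t)$. The vectors $\eta$ and $\eta^\circ$
agree when $C\ne\bot$, and they always differ by at most $\sqrt2$. So
\begin{equation}\label{eq:overflow}
\norm{\eta-\eta^\circ}\le\frac1{\ell\sqrt t}.
\end{equation}

Almost surely, coordinate $a$ is selected exactly when $C^\circ_a>0$.
Write $\eta^\circ=\eta'+\eta''$, where $\eta'$ is the part on the
selected coordinates. On such a coordinate, $C^\circ$ confines $z_a$
to an interval of length $1/(\ell t)$. At most $t$ coordinates are
selected on average, so
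\begin{equation}\label{eq:rounding}
\norm{\eta'}\le\frac1{\ell\sqrt t}.
\end{equation}

It remains to bound $\E[\eta''\mid x]$. Fix $a$, let $C^\circ_{-a}$
denote the other coordinates of $C^\circ$, and put
\[
\beta=\E[z_a\mid C^\circ_a=0,\ C^\circ_{-a}]\ge0,\qquad
h=\max\{0,1-tz_a\}.
\]
We regard $\beta$ as a function of $C^\circ_{-a}$, equal to zero where
the conditioning event is null. Then
$\eta''_a=\ones\{C^\circ_a=0\}(z_a-\beta)$ and $\E[\eta''_a\beta]=0$.
Given $x$, the event $C^\circ_a=0$ has probability $h$ and is
independent of $C^\circ_{-a}$. Consequently
\[
\E[\eta''_a\mid x,C^\circ_{-a}]=h(z_a-\beta)
\qquad\text{and}\qquad
\E[h(z_a-\beta)\beta]=0 .
\]
Apply Jensen's inequality to the first identity, and add the second:
\begin{equation}\label{eq:jensen}
\E\bigl(\E[\eta''_a\mid x]\bigr)^2
\le\E\bigl[h^2(z_a-\beta)^2\bigr]=\E X,
\qquad X=h\,(z_a-\beta)\bigl(hz_a+(1-h)\beta\bigr).
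\end{equation}

We claim that $X\le4z_a/(27t)$ pointwise. Put $\zeta=tz_a$. If
$\zeta\ge1$, then $h=0$ and $X=0$. Otherwise $h=1-\zeta$, and there
are two cases. If $\zeta\le1/2$, then $h\ge\zeta$, and so
\[
X=h\bigl(hz_a^2-(h-\zeta)z_a\beta-\zeta\beta^2\bigr)
\le h^2z_a^2=\zeta(1-\zeta)^2\,\frac{z_a}{t}\le\frac{4z_a}{27t}.
\]
If $\zeta>1/2$, note that $\zeta(z_a-\beta)$ and $hz_a+\zeta\beta$ sum
to $z_a$. Their product is therefore at most $z_a^2/4$, and so
\[
X\le\frac{hz_a^2}{4\zeta}=\frac{hz_a}{4t}\le\frac{z_a}{8t}
\le\frac{4z_a}{27t}.
\]
This proves the claim. Summing \eqref{eq:jensen} over $a$ gives
$\norm{\E[\eta''\mid x]}^2\le4/(27t)$. Conditional expectation is a
contraction, so \eqref{eq:overflow} and \eqref{eq:rounding} yield
\[
\Gamma\le\frac{B}{\sqrt t}\Bigl(\frac2{\sqrt{27}}+\frac2\ell\Bigr)
=\Bigl(1+\frac{\sqrt{27}}{\ell}\Bigr)\alpha_t
\le\Bigl(1+\frac6\ell\Bigr)\alpha_t. \qedhere
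\]
\end{proof}

For the noisy case we need the guarantee of \citet{FW02}, here with
vector responses. We include its short proof.

\begin{lemma}\label{lem:fw}
Let $(\phi,v)$ and $(\phi_i,v_i)_{i\le n_0}$ be i.i.d., where $\phi$
has at most $D$ coordinates and $|v|^2\le2$. Then the predictor
\eqref{eq:fw} satisfies
\[
\E|v-F(\phi)|^2\le\inf_W\E|v-W\phi|^2+\frac{8D}{n_0+1}.
\]
\end{lemma}

\begin{proof}
Treat the query as example $n_0+1$. The matrix
$H_{ij}=\phi_i^T\Sigma^+\phi_j$ is an orthogonal projection of rank at
most $D$. Its diagonal entries $h_i$ thus lie in $[0,1]$ and sum to at
most $D$. Let $\rho_i=v_i-\sum_jH_{ij}v_j$ be the least-squares
residuals on all $n_0+1$ examples. If example $i$ is used as the query
and the others as the sample, \eqref{eq:fw} predicts
$(1-h_i)\bigl((1-h_i)v_i-\rho_i\bigr)$. The error is
$h_i(2-h_i)v_i+(1-h_i)\rho_i$, and by convexity its squared norm is at
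most
\[
h_i(2-h_i)^2|v_i|^2+(1-h_i)|\rho_i|^2\le8h_i+|\rho_i|^2 .
\]
Now average over $i$, and use exchangeability together with
$\sum_i|\rho_i|^2\le\sum_i|v_i-W\phi_i|^2$ for each fixed $W$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
\emph{Part (a).} We work under the empirical distribution, where
$y=p$. Let $E_j=\norm{y-\hat y^{(j)}}^2$ and $\delta_j=E_{j-1}-E_j$.
Fix $j\ge2$, and abbreviate $\tilde y=\tilde y^{(j)}$ and
$\bar y=\bar y^{(j)}$. Both regressions are orthogonal projections,
$\tilde y$ lies in the span of $G(\tilde y)$, and clipping does not
increase the error. Hence
\[
\delta_j\ge\norm{\tilde y-\hat y^{(j-1)}}^2+\norm{\bar y-\tilde y}^2 .
\]
In particular $E_j$ is nonincreasing and $\delta_j\to0$. Put
$z=\clip(\tilde y)$. Since $\hat y^{(j-1)}$ takes values in $\Delta$,
we have
$\norm{\tilde y-z}\le\norm{\tilde y-\hat y^{(j-1)}}\le\sqrt{\delta_j}$.

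Apply Lemma~\ref{lem:key} to $z$, and write $f=(L+\mu)u+f'$. Then $f'$
lies in the span of $G(\tilde y)$. The normal equations give
$\ip{y-\tilde y}{u}=0$ and $\ip{y-\bar y}{f'}=0$. Therefore
\[
\ip{y-z}{f}=\ip{\tilde y-z}{f}+\ip{\bar y-\tilde y}{f'}
\le\sqrt{\delta_j}\,\bigl(2M+(L+\mu)\norm{u}\bigr).
\]
The function $z$ also lies in the span of $G(\tilde y)$, so
$E_j\le\norm{y-\bar y}^2\le\norm{y-z}^2$. By Lemmas~\ref{lem:key}
and~\ref{lem:sketch},
\[
E_j\le\alpha+\sqrt{\delta_j}\,\bigl(2M+(L+\mu)\norm{u}\bigr),
\]
and the right side tends to $\alpha$.

\emph{Part (b).} Let $r_j=p-z_j$. Let $\Pi_j$ be the orthogonal
projection onto the finite-dimensional space of square-integrable
functions of the form $W\phi_j(x)$. Condition on the earlier batches,
and apply Lemma~\ref{lem:fw} with $v=y-z_j(x)$. Subtract the noise
term $\E|y-p|^2$ from both sides. Since clipping does not increase the
distance to $p$, and $8D/(n_0+1)\le1/T$, we obtain
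\[
\E\norm{r_{j+1}}^2\le\E\norm{r_j}^2-\E\norm{\Pi_jr_j}^2+\frac1T .
\]
We have $\norm{r_0}^2\le1$, so summing over $j$ gives
$\E\norm{\Pi_Jr_J}^2\le2/T$. The function $f$ that Lemma~\ref{lem:key}
associates with $z_j$ lies in the range of $\Pi_j$. With
Lemma~\ref{lem:sketch}, this gives
$\norm{r_j}^2\le\alpha+M\norm{\Pi_jr_j}$. Taking $j=J$ and applying
Jensen's inequality proves the bound on $\err$.

For classification, drop the index $j$, and let $a^*$ maximize
$p_a(x)$. Since $z_{a^*}\le z_{\hat a}$,
\[
p_{a^*}-p_{\hat a}\le r_{a^*}-r_{\hat a}\le|r|-r_{\hat a}.
\]
The one-hot vector of $\hat a(x)$ has norm one and lies in the range
of $\Pi$, so $|\E r_{\hat a}|\le\norm{\Pi r}$. Thus
$\reg(z)\le\norm{r}+\norm{\Pi r}$, and Jensen's inequality gives the
second bound.

The sample size is $Tn_0=8DT^2$. Evaluating $z_j$ at a point takes
$j\le T$ successive evaluations of the features and of \eqref{eq:fw}.
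Each $G_c$ with $c\ne\bot$ is an indicator or a product of $k$
explicit factors, and $G_\bot$ is one minus the sum of the others. The
total work is therefore polynomial in $n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sharp}]
We have $\alpha_t=\epsilon(\tau/t)^{c}$, with $c=1$ for the
conditioned class and $c=1/2$ for the bounded class. The assumptions
$\kappa\ge2$ and $B\ge1$ give $M/\epsilon=O(\tau)$. In particular
$\tau\to\infty$ and $1/\tau=O(\epsilon)$. Suppose first that
$\tau=o(k)$, and write $\Lambda=\tau\log(k/\tau)$. Then $\log\tau$,
$\log k$ and $\log d$ are all $o(\Lambda)$. Fix $\gamma\in(0,1)$.

For the lower bounds, apply Theorem~\ref{thm:lower} with
$t=\lfloor(1-\gamma)\tau\rfloor$. Then
$\theta_t^2/\epsilon\to(1-\gamma)^{-c}>1$ and $1/t=o(\sqrt\epsilon)$.
Hence there is a constant $\delta>0$ such that, eventually,
\begin{equation}\label{eq:three}
\nsq(\epsilon)\ge\delta N,\qquad
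\ncl(\sqrt\epsilon)\ge\delta N,\qquad
\ndict(\epsilon)\ge\delta N/k .
\end{equation}
Here $\log N=(1-\gamma+o(1))\Lambda$.

For the upper bounds, take $t=\lceil(1+\gamma)\tau\rceil$, and fix
$\ell$ so large that $(1+6/\ell)(1+\gamma)^{-c}<1$. Then
$m=(1+o(1))t$, so $m\le k$ eventually and
$\log S=(1+\gamma+o(1))\Lambda$. Let $T$ be a sufficiently large
constant multiple of $(M/\epsilon)^2$, so that $T=O(\tau^2)$.
Theorem~\ref{thm:upper} then bounds all three quantities by
$8(d+2k+S)T^2$, whose logarithm is $(1+\gamma+o(1))\Lambda$. Since
$\gamma$ was arbitrary, the first claim follows.

If $\tau=\Omega(k)$, take $t=\lfloor\min\{\tau/2,\,k/512\}\rfloor$.
Then $t=\Omega(k)$, and $N\ge2^{t+1}$ eventually. Also
$\alpha_t\ge\sqrt2\,\epsilon$, so
$\theta_t^2\ge(\sqrt2-o(1))\epsilon$. Finally $\alpha_t\ge1/(32t)$ in
both classes, so $1/t=o(\theta_t)$. Thus \eqref{eq:three} holds again,
which proves the second claim.
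\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:stairs}]
Since $\epsilon<\theta_{t-1}^2$, Theorem~\ref{thm:lower}(b) with $t-1$
in place of $t$ gives $\nsq(\epsilon)=\Omega(k^t)$. Since
$\alpha_t<\epsilon$, Theorem~\ref{thm:upper}(b) reaches error
$\epsilon$ with $\ell$ and $T$ independent of $k$. Here $m=t$, so it
uses $O(d+k^t)=O(k^t)$ examples.

For the last claim, put $\rho=(\kappa-1)^2/(4\kappa)$. Then
$\alpha_t^{-1/2}=2\sqrt{t/\rho}$ and
$\theta_{t-1}^{-1}=1+2\sqrt{(t-1)/\rho}$. So the range is nonempty
exactly when $2(\sqrt t-\sqrt{t-1})>\sqrt\rho$. The left side exceeds
$1/\sqrt t$, so $\rho\le1/t$ suffices.
\end{proof}

\end{document}
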